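\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\mathrm{D}(t)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MP}[1]{\mbox{\textup{MPCC-}}#1}
\newcommand{\DI}[1]{\mbox{\textup{DISJ-}}#1}

\begin{document}
\title{Tracing C-stationary points of the disjunctive regularization\\ by local coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\"ammel and Shikhman recently introduced the disjunctive regularization of mathematical programs with complementarity constraints (MPCC). Their two main theorems, on convergence and on well-posedness, compare the indices of nondegenerate C-stationary points before and after regularizing. We give a short, self-contained proof of both under the original assumptions. The active constraint functions are taken as coordinates. At every nearby C-stationary point of the regularization, these coordinates lie in a box whose dimension is the number of vanishing MPCC multipliers. The index bounds then follow from a dimension count. If no multiplier vanishes, the box is a point, and well-posedness reduces to the persistence of an unconstrained nondegenerate critical point. As a by-product, approximating C-stationary points exist even if non-biactive multipliers vanish.
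\end{abstract}

{\bf MSC-classification: 90C33, 49M20}

\section{Introduction}

The subject of this note is the mathematical program with complementarity constraints
\[
\mbox{MPCC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
where
\[
M=\left\{x\in\R^n \mid \min\{F_{1,j}(x),F_{2,j}(x)\}=0,\ j=1,\ldots,\kappa\right\}
\]
and all of $f,F_{1,j},F_{2,j}$ belong to $C^2(\R^n,\R)$.

A common way to solve MPCC is to enlarge $M$ by means of a parameter $t>0$ and to let $t\to0$. \citet{scholtes} allows $F_{1,j}\cdot F_{2,j}\le t$ for nonnegative $F_{1,j},F_{2,j}$. \citet{ks} allow the smaller of the two values to range over $[0,t]$, and express this by smooth inequalities. \citet{ls26} describe the same set by max-type constraints. This gives the disjunctive regularization
\[
\Dt:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M^{\Dt},
\]
where
\[
M^{\Dt}=\left\{x\in\R^n \,\left|\,
\begin{array}{l}
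\max\{t-F_{1,j}(x),t-F_{2,j}(x)\}\ge0,\\
F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\ldots,\kappa
\end{array}\right.\right\}.
\]

Their two main results concern a nondegenerate C-stationary point $\bar x$ of MPCC with $s$ vanishing multipliers. By the convergence theorem, nondegenerate C-stationary points of $\Dt$ tending to $\bar x$ share its biactive index, and their quadratic index exceeds that of $\bar x$ by a number between $0$ and $s$. By the well-posedness theorem, if $s=0$, then $\Dt$ has exactly one C-stationary point near $\bar x$, and this point is nondegenerate with the same indices. Counterparts for the Scholtes regularization were obtained earlier in \citet{ls25}.

We reprove both results, as Theorems \ref{thm:conv} and \ref{thm:well}. The original argument passes to the limit in multipliers, Hessians and tangent spaces, and then solves a primal-dual system. All of this can be avoided, because each constraint of $\Dt$ compares a single function $F_{i,j}$ with a constant. One chart, independent of $t$, therefore makes the constraints of MPCC and of all $\Dt$ linear at once. Multipliers become partial derivatives of one function $g$, and restricted Hessians become principal submatrices of $D^2g$. The chart is classical: it is the standard diffeomorphism of \citet{jjt}, applied to MPCC by \citet{jrs}. Our contribution is to use it for $\Dt$, where it confines the C-stationary points to a box, see Lemma \ref{lem:box}. Beyond linear algebra, we need only the chain rule and the inverse and implicit function theorems.

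Section \ref{sec:pre} collects the definitions, and Section \ref{sec:main} contains the proofs. Section \ref{sec:comp} compares them with earlier arguments.

Throughout, we write $k=(i,j)\in\{1,2\}\times\{1,\ldots,\kappa\}$ and $F_k=F_{i,j}$. The partner of $k$ is $k'=(3-i,j)$, and a \emph{pair} always means a set $\{k,k'\}$. Gradients $\nabla f$ are columns, and $D^2f$ is the Hessian.

\section{Preliminaries}\label{sec:pre}

The notions below are those of \citet{ls26}, written with a single vector of signed multipliers. For both problems, stationarity involves an equation
\begin{equation}\label{eq:stat}
\nabla f(x)=\sum_{k\in J}\mu_k\nabla F_k(x)
\end{equation}
with some index set $J$. The associated Lagrange function and tangent space are
\[
L=f-\sum_{k\in J}\mu_kF_k,\qquad
\mathcal T_x=\left\{\xi\in\R^n\mid \nabla F_k(x)^T\xi=0,\ k\in J\right\}.
\]
The \emph{restricted Hessian} is the quadratic form $\xi\mapsto\xi^TD^2L(x)\xi$ on $\mathcal T_x$.

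\subsection{Preliminaries on MPCC}

For $\bar x\in M$ put $A=\{k\mid F_k(\bar x)=0\}$. Every pair meets $A$. The pairs contained in $A$ are called biactive. MPCC-LICQ means linear independence of $\nabla F_k(\bar x)$, $k\in A$.

\begin{definition}[Stationarity for MPCC]
The point $\bar x\in M$ is C-stationary if it satisfies (\ref{eq:stat}) with $J=A$ and multipliers $\bar\mu$ such that $\bar\mu_k\bar\mu_{k'}\ge0$ for every biactive pair. It is M-stationary if, in addition, no pair has two negative multipliers.
\end{definition}

\begin{definition}[Nondegeneracy and C-index for MPCC, cf.~\citealp{jrs}]
A C-stationary point $\bar x$ is nondegenerate if it satisfies

MPCC-ND1: MPCC-LICQ;

MPCC-ND2: $\bar\mu_k\bar\mu_{k'}>0$ for every biactive pair;

MPCC-ND3: nonsingularity of the restricted Hessian.

\noindent
Its quadratic index $\MP{QI}$ then counts the negative eigenvalues of the restricted Hessian, and its biactive index $\MP{BI}$ counts the pairs with two negative multipliers. Their sum is the C-index $\MP{CI}$. A further condition, not part of nondegeneracy, is

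MPCC-ND4: $\bar\mu_k\ne0$ for all $k\in A$ with $k'\notin A$.
\end{definition}

In \citet{ls26}, $\bar\mu_k$ is called $\bar\varrho_{i,j}$ for biactive pairs and $\bar\sigma_{i,j}$ otherwise. For nondegenerate $\bar x$ we set
\[
s=\left|\{k\in A\mid\bar\mu_k=0\}\right|.
\]
By MPCC-ND2, this is the number of vanishing $\bar\sigma_{i,j}$. Hence MPCC-ND4 is equivalent to $s=0$.

\subsection{Preliminaries on disjunctive optimization problems}

Let $t>0$. A point $x$ lies in $M^{\Dt}$ if and only if $0\le\min\{F_k(x),F_{k'}(x)\}\le t$ for every pair. Its active constraints are recorded by
\[
\cN(x)=\{k\mid F_k(x)=0\},\qquad
\cH(x)=\{k\mid F_k(x)=t\le F_{k'}(x)\},\qquad
J(x)=\cN(x)\cup\cH(x).
\]
DISJ-LICQ means linear independence of $\nabla F_k(x)$, $k\in J(x)$.

\begin{definition}[Stationarity for $\Dt$]
The point $x\in M^{\Dt}$ is C-stationary if it satisfies (\ref{eq:stat}) with $J=J(x)$ and
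\[
\mu_k\ge0,\ k\in\cN(x),\qquad \mu_k\le0,\ k\in\cH(x).
\]
It is M-stationary if, in addition, no pair has two negative multipliers.
\end{definition}

\begin{definition}[Nondegeneracy and C-index for $\Dt$, cf.~\citealp{jrst}]
A C-stationary point $x$ of $\Dt$ is nondegenerate if it satisfies

DISJ-ND1: DISJ-LICQ;

DISJ-ND2: $\mu_k\ne0$ for all $k\in J(x)$;

DISJ-ND3: nonsingularity of the restricted Hessian.

\noindent
Its quadratic index $\DI{QI}$ then counts the negative eigenvalues of the restricted Hessian, and its biactive index $\DI{BI}$ counts the pairs contained in $\cH(x)$. Their sum is the C-index $\DI{CI}$.
\end{definition}

In the notation of \citet{ls26}, $(i,j)\in\cN(x)$ means $j\in\cN_i(x)$, with $\mu_{i,j}=\nu_{i,j}$. Likewise, $(i,j)\in\cH(x)$ means $j\in\cH_i(x)$ or $j\in\cH_{12}(x)$, with $\mu_{i,j}=-\eta_{i,j}$ or $\mu_{i,j}=-\zeta_{i,j}$, respectively. This renaming already appears in one of their proofs. Their Lagrange function for $\Dt$ differs from $L$ by a constant.

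\section{Main results}\label{sec:main}

Let MPCC-LICQ hold at $\bar x\in M$. Choose a matrix $W$ whose columns complete $\nabla F_k(\bar x)$, $k\in A$, to a basis of $\R^n$, and define
\[
\Phi(x)=(y,z),\qquad y=\left(F_k(x)\right)_{k\in A},\qquad z=W^T(x-\bar x).
\]
If $|A|=n$, then $z$ is absent and all conditions on it are void. By the inverse function theorem, $\Phi$ is a $C^2$-diffeomorphism from an open neighborhood $U$ of $\bar x$ onto a neighborhood of $0$. We put
\[
g=f\circ\Phi^{-1},\qquad g_k=\frac{\partial g}{\partial y_k}.
\]
After shrinking $U$, there is $t_0>0$ with
\begin{equation}\label{eq:inactive}
F_k>t_0\ \mbox{ on } U\quad\mbox{for all } k\notin A.
\end{equation}
From now on, $0<t<t_0$. Every $x\in U\cap M^{\Dt}$ then has $J(x)\subset A$. It also satisfies DISJ-LICQ, since its active gradients are among the rows of the nonsingular matrix $D\Phi(x)$.

\begin{lemma}[Multipliers and Hessians]\label{lem:chain}
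Let $x\in U$, $(y,z)=\Phi(x)$ and $J\subset A$. Then (\ref{eq:stat}) is equivalent to
\[
\nabla_zg(y,z)=0,\qquad g_k(y,z)=\mu_k,\ k\in J,\qquad g_k(y,z)=0,\ k\in A\setminus J.
\]
In this case the restricted Hessian is, in a suitable basis, the Hessian of $g$ at $(y,z)$ with respect to the variables $z$ and $y_k$, $k\in A\setminus J$.
\end{lemma}

\begin{proof}
We have $L=\ell\circ\Phi$ with $\ell=g-\sum_{k\in J}\mu_ky_k$. Hence $\nabla L(x)=0$ if and only if $\nabla\ell(y,z)=0$, which is the first claim. At such a point the chain rule gives
\[
D^2L(x)=D\Phi(x)^T\,D^2g(y,z)\,D\Phi(x).
\]
Finally, $D\Phi(x)$ maps $\mathcal T_x$ bijectively onto the coordinate subspace $\{y_k=0,\ k\in J\}$.
\end{proof}

Lemma \ref{lem:chain} already yields the first-order convergence result of \citet{ls26}. We include it for completeness; the two theorems do not depend on it.

\begin{proposition}[Limits of C- and M-stationary points]\label{prop:limit}
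Let MPCC-LICQ hold at $\bar x\in M$. If $\bar x$ is the limit of C-stationary (M-stationary) points $x^t$ of $\Dt$ along a sequence $t\to0$, then it is C-stationary (M-stationary) for MPCC.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:chain} to $x^t$ for small $t$, and evaluate all derivatives at $\Phi(x^t)$. Then $\nabla_zg=0$. Let $\{k,k'\}\subset A$. If $g_k<0$, then $k\in\cH(x^t)$, so $k'\notin\cN(x^t)$ and $g_{k'}\le0$. By symmetry, $g_kg_{k'}\ge0$. For M-stationary $x^t$ we also have $\max\{g_k,g_{k'}\}\ge0$. These relations persist at $\Phi(\bar x)=0$, and Lemma \ref{lem:chain} with $J=A$ gives the claim.
\end{proof}

Now let $\bar x$ be a nondegenerate C-stationary point. Split $A$ into $A^+$, $A^-$ and $A^0$ according to the sign of $\bar\mu_k$, so that $|A^0|=s$. By Lemma \ref{lem:chain} with $J=A$, we have $\nabla_zg(0)=0$ and $g_k(0)=\bar\mu_k$, and $D_z^2g(0)$ represents the restricted Hessian at $\bar x$. By continuity, we may shrink $U$ so that on all of $\Phi(U)$
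\begin{gather}
g_k>0,\ k\in A^+,\qquad g_k<0,\ k\in A^-,\label{eq:signs}\\
D_z^2g \mbox{ is nonsingular and has exactly } \MP{QI} \mbox{ negative eigenvalues.}\label{eq:inertia}
\end{gather}
The key object is the $s$-dimensional box
\[
Q(t)=\left\{y\in\R^A \mid y_k=0,\ k\in A^+,\quad y_k=t,\ k\in A^-,\quad 0\le y_k\le t,\ k\in A^0\right\}.
\]

\begin{lemma}[Reduction to a box]\label{lem:box}
Let $x\in U$ and $(y,z)=\Phi(x)$.
\begin{itemize}
\item[a)] If $x$ is C-stationary for $\Dt$, then $y\in Q(t)$.
\item[b)] If $y\in Q(t)$, then $x\in M^{\Dt}$ with
\[
\cN(x)=\{k\in A\mid y_k=0\},\qquad \cH(x)=\{k\in A\mid y_k=t\},
\]
and $\cH(x)$ contains exactly $\MP{BI}$ pairs.
\end{itemize}
\end{lemma}

\begin{proof}
By MPCC-ND2, every biactive pair is contained in $A^+$ or in $A^-$.

a) For $k\in A^+$, Lemma \ref{lem:chain} and (\ref{eq:signs}) give $k\in J(x)$ and $\mu_k>0$. Thus $k\in\cN(x)$ and $y_k=0$. In the same way, $k\in A^-$ gives $k\in\cH(x)$ and $y_k=t$. For $k\in A^0$ we have $k'\notin A$, so $F_{k'}(x)>t$ by (\ref{eq:inactive}), and feasibility forces $0\le y_k\le t$.

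b) Let $k\in A$. Either $k'\in A$ and $y_{k'}=y_k$, or $k'\notin A$ and $F_{k'}(x)>t$. In both cases
\[
\min\{F_k(x),F_{k'}(x)\}=y_k\in[0,t].
\]
Since every pair meets $A$, the point $x$ is feasible. The same identity and $J(x)\subset A$ give the two formulas. A pair in $\cH(x)$ is therefore biactive, and a biactive pair lies in $\cH(x)$ exactly if it lies in $A^-$.
\end{proof}

Both main results of \citet{ls26} now follow.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\bar x$ be a nondegenerate C-stationary point of MPCC with $s$ vanishing multipliers. Let nondegenerate C-stationary points $x^t$ of $\Dt$ tend to $\bar x$ along a sequence $t\to0$. Then, for all sufficiently small $t$, the indices of $\bar x$ and $x^t$ satisfy
\begin{gather*}
\max\{\DI{QI}-s,0\}\le\MP{QI}\le\DI{QI},\qquad \MP{BI}=\DI{BI},\\
\max\{\DI{CI}-s,0\}\le\MP{CI}\le\DI{CI}.
\end{gather*}
Under MPCC-ND4, the quadratic indices agree, and so do the C-indices.
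\end{theorem}

\begin{proof}
Let $t<t_0$ and $x^t\in U$. Lemma \ref{lem:box} gives $\DI{BI}=\MP{BI}$ and $A\setminus J(x^t)\subset A^0$. By Lemma \ref{lem:chain}, the restricted Hessian at $x^t$ is thus the Hessian of $g$ with respect to $z$ and at most $s$ further variables. Its restriction to the $z$-space is $D_z^2g(\Phi(x^t))$, which has $\MP{QI}$ negative eigenvalues by (\ref{eq:inertia}).

The number of negative eigenvalues of a quadratic form is the largest dimension of a subspace on which the form is negative definite. Intersecting such a subspace with the $z$-space lowers its dimension by at most $s$. Hence
\[
\DI{QI}-s\le\MP{QI}\le\DI{QI}.
\]
Adding the common biactive index gives the same bounds for the C-indices. It remains to note that indices are nonnegative, and that $s=0$ under MPCC-ND4.
\end{proof}

\begin{theorem}[Well-posedness]\label{thm:well}
Let $\bar x$ be a nondegenerate C-stationary point of MPCC satisfying MPCC-ND4. Then $\bar x$ has a neighborhood which, for every sufficiently small $t>0$, contains exactly one C-stationary point $x^t$ of $\Dt$. This point is nondegenerate, $\|x^t-\bar x\|=O(t)$, and
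\[
\DI{QI}=\MP{QI},\qquad \DI{BI}=\MP{BI},\qquad \DI{CI}=\MP{CI}.
\]
\end{theorem}

\begin{proof}
Since $\nabla_zg(0)=0$ and $D_z^2g(0)$ is nonsingular, the implicit function theorem applies. After shrinking $U$, we have $\Phi(U)=Y\times Z$ and a $C^1$-map $\psi:Y\to Z$ with $\psi(0)=0$ such that, on $Y\times Z$,
\begin{equation}\label{eq:ift}
\nabla_zg(y,z)=0\quad\Longleftrightarrow\quad z=\psi(y).
\end{equation}
Decrease $t_0$ so that $Q(t)\subset Y$ for $t<t_0$.

By MPCC-ND4, the box $Q(t)$ is a single point $y^t$. By Lemma \ref{lem:box}a), Lemma \ref{lem:chain} and (\ref{eq:ift}), the only possible C-stationary point of $\Dt$ in $U$ is
\[
x^t=\Phi^{-1}\left(y^t,\psi(y^t)\right)=\bar x+O(t).
\]
Conversely, Lemma \ref{lem:box}b) shows that $x^t$ is feasible with $\cN(x^t)=A^+$ and $\cH(x^t)=A^-$, so $J(x^t)=A$. By Lemma \ref{lem:chain}, it satisfies (\ref{eq:stat}) with multipliers $g_k(\Phi(x^t))$ and restricted Hessian $D_z^2g(\Phi(x^t))$. Now (\ref{eq:signs}) gives C-stationarity and DISJ-ND2, while (\ref{eq:inertia}) gives DISJ-ND3 and $\DI{QI}=\MP{QI}$. DISJ-ND1 holds at all feasible points in $U$, and $\DI{BI}=\MP{BI}$ by Lemma \ref{lem:box}b).
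\end{proof}

This completes the proof of both theorems. We add two supplements on the case $s>0$. First, existence alone does not require MPCC-ND4.

\begin{corollary}[Existence without MPCC-ND4]\label{cor:exist}
Let $\bar x$ be a nondegenerate C-stationary point of MPCC. For every sufficiently small $t>0$, the problem $\Dt$ has a C-stationary point $x^t$ with $\|x^t-\bar x\|=O(t)$.
\end{corollary}

\begin{proof}
The construction of $\psi$ did not use MPCC-ND4. Let $y^t$ minimize $h(y)=g(y,\psi(y))$ over the compact box $Q(t)$, and put $x^t=\Phi^{-1}(y^t,\psi(y^t))=\bar x+O(t)$. By (\ref{eq:ift}), the partial derivative of $h$ with respect to $y_k$ at $y^t$ equals $g_k(\Phi(x^t))$. This number is nonnegative if $y_k^t=0$, nonpositive if $y_k^t=t$, and zero otherwise. Indeed, for $k\in A^0$ this follows from minimality, and for $k\in A^+\cup A^-$ from (\ref{eq:signs}). By Lemmas \ref{lem:chain} and \ref{lem:box}b), $x^t$ is C-stationary.
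\end{proof}

Second, \citet{ls26} exhibit an index shift by one. A variation of their example shows that every shift allowed by Theorem \ref{thm:conv} occurs.

\begin{example}[All index shifts occur]
Let $0\le r\le s$, $n=\kappa=s+1$, $F_{1,j}(x)=x_j$, $F_{2,j}(x)=1$, and
\[
f(x)=-x_n-\sum_{j=1}^{r}(2x_j-x_n)^2+\sum_{j=r+1}^{s}(2x_j-x_n)^2.
\]
The point $\bar x=0$ has multipliers $(0,\ldots,0,-1)$ and tangent space $\{0\}$. It is a nondegenerate C-stationary point with $\MP{QI}=0$. For $0<t<1$ consider $x^t=(t/2,\ldots,t/2,t)$, the center of $Q(t)$. Here $J(x^t)=\cH(x^t)=\{(1,n)\}$, and (\ref{eq:stat}) holds with multiplier $-1$. The restricted Hessian is diagonal, with $r$ entries $-8$ and $s-r$ entries $8$. Hence $x^t$ is a nondegenerate C-stationary point of $\Dt$ with $\DI{QI}=r$. \qed
\end{example}

\section{Comparison to the existing literature}\label{sec:comp}

The statements of Proposition \ref{prop:limit} and Theorems \ref{thm:conv} and \ref{thm:well}, as well as the inheritance of DISJ-LICQ, are due to \citet{ls26}. The rate $O(t)$ in Theorem \ref{thm:well} is implicit in their use of the implicit function theorem. They also observed that the signs of the limiting multipliers identify active constraints, which is the idea behind Lemma \ref{lem:box}a). Condition MPCC-ND4 comes from \citet{ls25}.

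Lemma \ref{lem:chain} is a known property of the standard diffeomorphism, usually stated at the base point only; see e.g.\ \citet[Remark 2.1]{shikhman} for switching constraints. Local coordinates of this kind were used by \citet{bs} to analyze the smoothing $F_{1,j}\cdot F_{2,j}=t$. We know of no earlier application to $\Dt$, and of no proof of the two theorems outside \citet{ls26}.

The following comparison refers to the original version of that preprint; we have not examined the proofs of the two theorems in later versions. There, the convergence theorem rests on Proposition \ref{prop:limit}, six inclusions between index sets, six limit formulas for multipliers, a termwise limit of the Hessians, and a comparison of tangent spaces at different points. Here, both quadratic indices are read off from one matrix at the single point $\Phi(x^t)$. The well-posedness theorem is obtained there from a system in the variables and multipliers together, a nonsingularity criterion for bordered matrices, and a separate uniqueness argument. Here, existence and uniqueness both come from the equation $\nabla_zg(y^t,z)=0$.

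The chart also removes three steps of that version which are not valid as written:
\begin{itemize}
\item[(i)] the inclusion $\mathcal T_{\bar x}\subset\mathcal T_{x^t}$;
\item[(ii)] the claim that the Hessians of the Lagrange functions at $\bar x$ and $x^t$ are negative on the same vectors;
\item[(iii)] the inference from MPCC-ND3 that $\xi^TD^2L(\bar x)\xi\ne0$ for all nonzero $\xi\in\mathcal T_{\bar x}$.
\end{itemize}
Example \ref{ex:steps} shows that all three can fail. By Section \ref{sec:main}, the theorems themselves are unaffected.

\begin{example}[Curved constraint and indefinite Hessian]\label{ex:steps}
Let $n=3$, $\kappa=1$, $F_{1,1}(x)=x_1(1+x_2)$, $F_{2,1}(x)=1$, and
\[
f(x)=-F_{1,1}(x)+x_2^2-\left(1+F_{1,1}(x)\right)x_3^2.
\]
The points $\bar x=0$ and $x^t=(t,0,0)$, $0<t<1$, are nondegenerate C-stationary points of MPCC and $\Dt$, respectively, each with multiplier $-1$. We have
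\[
\mathcal T_{x^t}=\{\xi\mid\xi_1+t\xi_2=0\},\qquad D^2L(x^t)=\operatorname{diag}(0,2,-2-2t),
\]
and the same formulas with $t=0$ hold at $\bar x$. The vector $\xi=(0,1,1)^T$ lies in $\mathcal T_{\bar x}$ but not in $\mathcal T_{x^t}$. Moreover, $\xi^TD^2L(\bar x)\xi=0$, whereas $\xi^TD^2L(x^t)\xi=-2t<0$. In the coordinates $y=F_{1,1}(x)$, $z=(x_2,x_3)$, both tangent spaces become the $z$-space, and $D_z^2g=\operatorname{diag}(2,-2-2y)$ has exactly one negative eigenvalue for all $y>-1$. \qed
\end{example}

\end{document}
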